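# THE NUMBER OF SEARCH DIRECTIONS NEEDED BY DETERMINISTIC BLACK-BOX METHODS FOR SEMI-DEFINITE PROGRAMS AND THE MONOTONE SEMI-DEFINITE LCP, AT EVERY ACCURACY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tseng wrote the search directions of interior-point methods as solutions of a linear system containing two user-chosen linear mappings, and characterized the choices for which a direction always exists. We ask how much can be gained by choosing these mappings well. We consider deterministic methods that start at a central point and access the problem only by solving such systems, with arbitrary mappings and unlimited computation between solves. For semi-definite programs over the $n\times n$ symmetric matrices with $m$ constraints, we show that the worst-case number of systems needed to reduce the duality gap by a factor $\epsilon\le 1/2$ is of the exact order
$$\min\{m,\ n(n+1)/2-m,\ \sqrt n\,\ln(1/\epsilon)\}.$$
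For the monotone semi-definite LCP the order is $\min\{n^2,\sqrt n\ln(1/\epsilon)\}$. Thus, in this class, short-step path following is optimal until the number of solves is comparable to the number needed to solve the problem exactly.

## 1 Introduction

Many search directions have been proposed for the semi-definite linear programming problem (SDLP) and the monotone semi-definite linear complementarity problem (SDLCP). Shida, Shindoh, and Kojima [15] and Tseng [17] treated their existence in a unified way. In Tseng's formulation, a direction for the SDLCP solves
$$Au+Bv=r,\qquad Mu-v=-s, \tag{1}$$
where the monotone linear mapping $M$ is problem data and the user chooses $A$ and $B$. He showed that, for invertible $A,B$, the system is uniquely solvable for all $M$ and $s$ exactly when $AB^*$ is strictly monotone. His criterion leaves the user enormous freedom. Yet the best iteration bounds known for the standard directions, including that of Alizadeh, Haeberly, and Overton (AHO) [2], are of order $\sqrt n\ln(1/\epsilon)$ [8, 12]. We show that no deterministic use of this freedom does better, short of essentially reading the whole problem.

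Earlier lower bounds for interior-point methods concern linear programs and restrict the directions or the iterates. Todd and Ye [16] obtained order $n^{1/3}$ for long-step primal-dual methods. Deza, Nematollahi, and Terlaky [5] and Mut and Terlaky [13] used redundant Klee–Minty cubes, the latter to obtain $n^{1/2-\delta}$ for a predictor-corrector method. Allamigeon et al. [3, 4] showed that barrier path following is not strongly polynomial. In the other direction, Lee and Sidford [9] reduced the number of linear systems for linear programs of small rank by a randomized reweighting. Our proof uses a resisting oracle in the sense of Nemirovski and Yudin [14] (see [6] for a recent lower bound for linear programs accessed by matrix-vector products). We know of no published lower bound that allows arbitrary $A$ and $B$.

Let $\mathcal S$ be the space of all $n\times n$ real symmetric matrices, $n\geq 2$, with $\langle x,y\rangle:=\mathrm{tr}[xy]$, and let $\nu:=n(n+1)/2$. Let $\mathcal S_+$ be the positive semi-definite cone and $e$ the identity. An SDLP with a known central point can be scaled so that this point is $(e,e)$. It is then given by a subspace $\mathcal L\subset\mathcal S$, whose codimension $m$ is the number of constraints, and the task is to find
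$$x\in(e+\mathcal L)\cap\mathcal S_+,\qquad y\in(e+\mathcal L^\perp)\cap\mathcal S_+,\qquad \langle x,y\rangle\le\epsilon n. \tag{2}$$
The counterpart of (1) is
$$Au+Bv=r,\qquad u\in\mathcal L,\quad v\in\mathcal L^\perp. \tag{3}$$
For the SDLCP, the task is to find $x,y\in\mathcal S_+$ with $y=e+M(x-e)$ and $\langle x,y\rangle\le\epsilon n$.

A *method* knows $n,m,\epsilon$ but not $\mathcal L$. At each step it chooses linear mappings $A,B:\mathcal S\to\mathcal S$ and $r\in\mathcal S$, as arbitrary deterministic functions of the earlier answers, and it receives the exact solution of (3). It fails if it poses a system that is not uniquely solvable, or if its output violates (2). Methods for the SDLCP are defined likewise, using (1). No neighborhood or step-size rule is imposed, and Tseng's criterion need not hold. Predictor, corrector and higher-order directions, projections onto $\mathcal L$, and products with $M$ each count as one system.

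We determine the complexity of both problems in this model up to absolute constants (Theorem 1 and Cor. 1). The proof has two parts. First, we hold any method to the short-step rate for about $n/50$ systems, using up four vectors of $\Re^n$ per system (Prop. 4). A linear program in $n$ variables could not last much longer, since $n$ systems reveal all its data. Second, we use the curvature of $\mathcal S_+$ to recover the vectors used up. The certificate of slow progress is compressed to rank one on each side, after which the construction can restart (Prop. 6). This can be repeated about $n/5$ times, and so reaches order $n^2$ systems.

For a subspace $F\subset\Re^n$, $e_F$ denotes the orthogonal projector onto $F$, and $\mathcal S(F)$ the symmetric matrices with range in $F$. Matrix norms are Frobenius norms, and linear mappings carry operator norms. We put $\omega:=n^{-0.45}$, and we call a quantity *moderate* if it is at most $\exp(O(\sqrt n))$. We use two standard facts.

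**(F1)** An $O(1)$-Lipschitz function of a uniformly random orthonormal frame of at most four vectors, in a space of dimension at least $n/4$, is within $\omega/2$ of its mean except with probability $2\exp(-cn^{0.1})$, for some constant $c>0$ (see [10, Chap. 5]).

**(F2)** Let $\Phi$ be a $C^2$ mapping between finite-dimensional normed spaces. Suppose $\|\Phi(\eta^0)\|\le\delta$, $D\Phi(\eta^0)$ has a linear right inverse $J$ with $\|J\|\le\kappa$, and $\|D^2\Phi\|\le 1/(4\kappa^2\delta)$ on the ball of radius $2\kappa\delta$ about $\eta^0$. Then $\Phi$ has a zero in this ball (cf. [7]). If $D\Phi(\eta^0)$ is invertible, then $\|D\Phi^{-1}\|\le2\kappa$ on the ball. [The mapping $w\mapsto w-\Phi(\eta^0+Jw)$ is a $\frac12$-contraction of $\{\|w\|\le2\delta\}$.]

## 2 The Results

We phrase the lower bound as a game on a subspace $\mathcal H\subset\mathcal S$. A *query* is an affine subspace $\mathcal N\subset\mathcal H\times\mathcal H$ of dimension $\dim\mathcal H$ such that $\langle u,v\rangle<0$ for every nonzero $(u,v)$ parallel to $\mathcal N$. [If $AB^*$ is strictly monotone, then $\{(u,v):Au+Bv=r\}$ is a query.]

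A *position* is a pair $(X,Y)$ of affine subspaces of $\mathcal H$ whose direction spaces, always denoted $U$ and $V$, are orthogonal. It *answers* $\mathcal N$ if $U\times V$ meets $\mathcal N$. An adversary receives queries one at a time and must enlarge $X$ and $Y$ so as to answer each of them. The following proposition is proved in Sections 3 and 4.

**Proposition 1** *There are constants $c,C>0$ such that, for all large $n$ and all $0\le k\le cn^2$, an adversary starting from $X=Y=\{e\}$ can answer any $k$ queries on $\mathcal S$ and end in a position with $\dim U,\dim V\le6k$ and*
$$\langle x,y\rangle\ge n\exp(-Ck/\sqrt n)\qquad\forall x\in X\cap\mathcal S_+,\ y\in Y\cap\mathcal S_+ .$$

We will repeatedly eliminate the directions already revealed, as follows.

**Proposition 2** *Let $U\perp V$ and $\mathcal A\perp\mathcal B$ be subspaces of $\mathcal H$ such that the orthogonal projections $U\to\mathcal A$ and $V\to\mathcal B$ are bijective. Take orthogonal complements in $\mathcal H$, and let $\mathcal C:=(\mathcal A+\mathcal B)^\perp$. There are unique linear mappings $\phi:\mathcal C\to V^\perp$ and $\psi:\mathcal C\to U^\perp$ with $\phi u-u\in\mathcal B$ and $\psi v-v\in\mathcal A$. They satisfy*
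$$\langle\phi u+u_0,\psi v+v_0\rangle=\langle u,v\rangle\qquad\forall u,v\in\mathcal C,\ u_0\in U,\ v_0\in V. \tag{4}$$
*Let $\mathcal N=\{(u,v):Au+Bv=r\}$, with $A,B:\mathcal H\to\mathcal H$, and suppose $\langle u,v\rangle<0$ for all nonzero $(u,v)\in V^\perp\times U^\perp$ with $Au+Bv=0$. Then*
$$\mathcal N':=\{(u,v)\in\mathcal C\times\mathcal C:(\phi u+U)\times(\psi v+V)\text{ meets }\mathcal N\}$$
*is a query on $\mathcal C$. In particular, this holds whenever $\mathcal N$ is a query.*

**Proof.** The pairings of $\mathcal B$ with $V$ and of $\mathcal A$ with $U$ are nondegenerate, which gives $\phi$ and $\psi$. Equation (4) holds because $\mathcal A,\mathcal B,\mathcal C$ are mutually orthogonal. Since $\phi\mathcal C\perp\mathcal A$, a dimension count gives $V^\perp=\phi\mathcal C\oplus U$. Similarly, $U^\perp=\psi\mathcal C\oplus V$.

The mapping $(u,v)\mapsto Au+Bv$ is injective on $V^\perp\times V$, so it maps this space onto $\mathcal H$. Hence $\mathcal N\cap(V^\perp\times U^\perp)$ is nonempty and has dimension $\dim\mathcal C$. By (4) and the hypothesis, it projects injectively along $U\times V$, and its image $\mathcal N'$ has the required sign property. ∎

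Our main result follows from these two propositions.

**Theorem 1** *Let $N(n,m,\epsilon)$ be the least $k$ such that some method solves (2) with at most $k$ systems (3), for every $\mathcal L$ of codimension $m$. There are absolute constants $c_1,c_2>0$ such that, for $1\le m\le\nu-1$ and $0<\epsilon\le1/2$,*
$$c_1\le\frac{N(n,m,\epsilon)}{\min\{m,\ \nu-m,\ \sqrt n\ln(1/\epsilon)\}}\le c_2 .$$
*The lower bound holds for all $0<\epsilon<1$.*

**Proof.** *Upper bound.* Monteiro [12] showed that the short-step method with the AHO direction, started at a central point, is well defined and reduces the gap by the factor $\epsilon$ with $O(\sqrt n\ln(1/\epsilon))$ systems.

Alternatively, maintain a subspace $U\subset\mathcal L$, initially $\{0\}$. By strong duality there are $x\in(e+U)\cap\mathcal S_+$ and $y\in(e+U^\perp)\cap\mathcal S_+$ with $\langle x,y\rangle=0$. Pose the system $u+v=y-e$. If $u=0$, then $(x,y)$ solves (2). Otherwise $u\in\mathcal L\cap U^\perp$, and we add it to $U$. This uses at most $\nu-m+1$ systems. Exchanging primal and dual gives $m+1$.

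*Lower bound.* Only $(e,e)$ is feasible for all $\mathcal L$, so $N\ge1$ and we may assume that $n$ is large. It suffices to defeat every method that uses at most $k$ systems, where
$$k\le cn^2,\qquad 6k<\min\{m,\nu-m\},\qquad Ck<\sqrt n\ln(1/\epsilon).$$
We run the method against the adversary of Prop. 1, always returning a solution that lies in $U\times V$. Every $\mathcal L$ with $U\subset\mathcal L\subset V^\perp$ is then consistent with the answers.

Suppose the method poses $(A,B,r)$. If some nonzero $(u,v)\in V^\perp\times U^\perp$ has $Au+Bv=0$ and $\langle u,v\rangle=0$, choose $\mathcal L$ of codimension $m$ containing $U$ and $u$ and orthogonal to $V$ and $v$. The method fails on this instance.

Otherwise $\langle u,v\rangle$ is definite on these homogeneous solutions. Replacing $B$ by $-B$ only changes the sign of $v$, so we may assume that it is negative definite. Prop. 2, with $\mathcal A=U$ and $\mathcal B=V$, gives a query $\mathcal N'$. We pass the query $\mathcal N'+\{(w,-w):w\in U+V\}$ to the adversary. An answer lies in $V^\perp\times U^\perp$, so it has $w=0$. Hence the enlarged $U\times V$ contains a solution of $Au+Bv=r$, which we return.

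If the method stops early, we complete the game with arbitrary queries. Let $(x,y)$ be its output. If $x\notin X$, then, since $\dim V<m$, some consistent $\mathcal L$ of codimension $m$ omits $x-e$. The case $y\notin Y$ is symmetric. If $(x,y)\in X\times Y$, then Prop. 1 shows that (2) is violated. ∎

The same bound holds in the setting of (1).

**Corollary 1** *For $0<\epsilon\le1/2$, the least number of systems (1) with which a method can solve every monotone SDLCP on $\mathcal S$ is within absolute constant factors of $\min\{n^2,\sqrt n\ln(1/\epsilon)\}$. This remains true if $M$ is known to be self-adjoint.*

**Proof.** The short-step method of [8] uses $O(\sqrt n\ln(1/\epsilon))$ systems, and $\nu$ systems determine $M$.

For the lower bound, take $m=\lfloor\nu/2\rfloor$ and $\vartheta:=\epsilon/(12n)$, and let $\vartheta M$ be the orthogonal projector onto $\mathcal L^\perp$. The graph of $M$ is $\{(u+\vartheta v,v):u\in\mathcal L,\ v\in\mathcal L^\perp\}$. So (1) is equivalent to (3) with the data $(A,\vartheta A+B,r-Bs)$.

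A correct SDLCP output has the form $x=e+u+\vartheta v$, $y=e+v$. Since $\langle x,y\rangle=\mathrm{tr}[x]+\mathrm{tr}[y]-n+\vartheta\|v\|^2$, we have $\mathrm{tr}[y]\le2n$. Hence $x':=e+u/(1+2n\vartheta)\in\mathcal S_+$ and
$$\langle x',y\rangle\le\epsilon n+2n\vartheta+4n^2\vartheta\le\tfrac32\epsilon n\le\epsilon^{1/3}n.$$
Now apply Theorem 1 with $\epsilon^{1/3}$. ∎

## 3 The First $n/50$ Queries

From now on $n$ is large. We first show that a query can be answered with $u$ concentrated, to a constant extent, on one random plane and $v$ on another. The proof uses Minty's parametrization [11].

**Proposition 3** *Let $\mathcal N$ be a query on a subspace containing $\mathcal S(E)$, where $\dim E\ge n/3$, and suppose $0\notin\mathcal N$. Let $(a,a',b,b')$ be a uniformly random orthonormal frame in $E$. With probability $1-o(1)$ there is $(u,v)\in\mathcal N$ with $u,v\ne0$ and $\langle u,v\rangle=0$ such that the $2\times2$ compressions of $u/\|u\|$ to $(a,a')$ and of $v/\|v\|$ to $(b,b')$ each have the form $\sigma\,\mathrm{diag}[1,-1]+O(\omega)$ for some $\sigma\ge1/4$.*

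**Proof.** The direction space of $\mathcal N$ is $\{v=-Hu\}$ with $H$ strictly monotone. For $\lambda>0$, substitute $\lambda u=\rho+w$ and $v/\lambda=\rho-w$. Then $\langle u,v\rangle=\|\rho\|^2-\|w\|^2$, and $\mathcal N$ becomes
$$\rho=\beta+Tw,\qquad T=(\lambda^2I-H)(\lambda^2I+H)^{-1},\qquad\|T\|<1,\quad\beta\ne0.$$
As $\lambda$ goes from $0$ to $\infty$, $T$ goes from $-I$ to $I$. Fix $\lambda$ so that the compression of $T$ to the traceless matrices in $\mathcal S(E)$ has trace zero.

Let $d:=aa^T-a'a'^T-bb^T+b'b'^T$. Average the compression of $T$ to $\mathcal S(E)$ over the orthogonal group of $E$. By Schur's lemma the average acts as a scalar on the traceless matrices, and this scalar is zero. Hence the 16 entries of $Td$ in the frame have mean zero. The entries of $\beta/\|\beta\|$ have means of size at most $\sqrt{3/n}$. By (F1), with probability $1-o(1)$ all these entries have size at most $\omega$.

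Since $\|T\|<1$, there is $\gamma>0$ such that $w:=\gamma d$ gives $\|\rho\|=\|w\|=2\gamma$. Then $\langle u,v\rangle=0$, and $\|\beta\|$, $\|\lambda u\|$ and $\|v/\lambda\|$ are at most $4\gamma$. In the frame, $\lambda u=\gamma(d+O(\omega))$ and $v/\lambda=\gamma(-d+O(\omega))$. In particular, both have norm at least $\gamma$. Normalizing proves the claim. ∎

Let $k_0:=\lfloor n/50\rfloor$ and $\tau:=K/\sqrt n$, where $K$ is a large absolute constant fixed below. For $Y=y_0+V$ and $h\in\Re$, write $hY:=hy_0+V$, so that $0Y=V$. Define $hX$ likewise. Part (a) of the next proposition handles the first $k_0$ queries. Part (b) is the rank-one certificate that will let us restart.

**Proposition 4** *Let $W\subset\Re^n$ have dimension at least $n/2$. Let $z,z'$ be either both zero, or orthonormal and orthogonal to $W$. Put $W^+:=W+\mathrm{span}\{z,z'\}$, and let $\mathcal H\supset\mathcal S(W^+)$. Starting from $X=Y=\{e_W\}$, an adversary can answer any $k\le k_0$ queries on $\mathcal H$ and end in a position with $\dim U=\dim V=2k$ and the following properties.*

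*(a) $\langle x,y\rangle\ge(1-\tau)^{2k}(\dim W-4k)$ for all $x\in X\cap\mathcal S_+$, $y\in Y\cap\mathcal S_+$.*

*(b) There are orthogonal $\bar a,\bar b\in W$ of norm at most $\sqrt n$ such that, with $p:=z+\bar b$ and $p':=z'+\bar a$,*
$$\langle x-pp^T,\ y-p'p'^T\rangle=0\qquad\forall x\in X,\ y\in Y. \tag{5}$$
*Moreover, for a moderate $\kappa_0$ and all $h\in\Re$, $x\in hX$, $y\in hY$,*
$$\|y\|+|h|\le\kappa_0\|e_{W\cap\bar a^\perp}\,yp\|,\qquad\|x\|+|h|\le\kappa_0\|e_{W\cap\bar b^\perp}\,xp'\|. \tag{6}$$

**Proof.** The construction is symmetric under the exchange of $(x,u,a,z')$ with $(y,v,b,z)$, so we prove each estimate on one side only. Put $t_i:=(1-\tau)^{i-1}$ and $\Omega:=n^3/t_{k+1}$. Note that $\Omega$ is moderate.

*Step 1: the invariant.* Round $i$ selects four vectors $a_i,a_i',b_i,b_i'\in W$, and all selected vectors are orthonormal. Let $F_i$ be the orthogonal complement in $W$ of the vectors selected before round $i$, and let $f_i:=\dim F_i$. Write
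$$P_i^a:=a_ia_i^T+a_i'a_i'^T,\qquad D_i^a:=a_ia_i^T-a_i'a_i'^T,\qquad\mathcal A_i:=\mathrm{span}\{P_j^a,D_j^a:j<i\}.$$
Define $P_i^b,D_i^b,\mathcal B_i$ likewise. The position $(X_i,Y_i)$ before round $i$ will satisfy the hypothesis of Prop. 2 with $\mathcal A_i,\mathcal B_i$, which gives $\mathcal C_i,\phi_i,\psi_i$. It will also contain points
$$x_i\in t_ie_{F_i}+\mathcal B_i,\qquad y_i\in t_ie_{F_i}+\mathcal A_i. \tag{7}$$
Both properties hold for $i=1$.

*Step 2: round $i$.* Reduce the query to $\mathcal C_i$ by Prop. 2. If the reduced query contains $0$, it is already answered, and we replace it by any query not containing $0$.

Let $G$ be the linear mapping of $W^+$ that multiplies $z,b_j,b_j'$ by $\Omega$ and $z',a_j,a_j'$ by $1/\Omega$, for $j<i$, and fixes $F_i$. Let $\Lambda$ act as $v\mapsto GvG$ on $\mathcal S(W^+)$ and as the identity on its orthogonal complement. Then $\Lambda$ is self-adjoint and preserves $\mathcal C_i$.

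Apply Prop. 3 to the image of the reduced query under $(u,v)\mapsto(\Lambda^{-1}u,\Lambda v)$, with
$$E:=F_i\cap\{u_ja_j,\ u_ja_j',\ v_jb_j,\ v_jb_j':j<i\}^\perp,$$
where $u_j,v_j$ are the matrices produced in round $j$. We have $\dim E\ge n/2-8k\ge n/3$. We obtain a frame $(a_i,a_i',b_i,b_i')$ and orthogonal $u_i,v_i\in\mathcal C_i$, normalized by $\|\Lambda^{-1}u_i\|=\|\Lambda v_i\|=1$, such that $\Re u_i\times\Re v_i$ meets the reduced query. After round $k$ we select, from the corresponding $E$, two more vectors $a_*,b_*$.

We claim that the frames can be chosen so that the following hold for each $j$ and all distinct vectors $\xi,\xi'$ selected after round $j$, together with their counterparts for $u_j$.

- (i) The compression of $v_j$ to $(b_j,b_j')$ is $\sigma_j\mathrm{diag}[1,-1]+O(\omega)$, with $\sigma_j\ge1/4$.
- (ii) $b_j^Tv_j\xi=b_j'^Tv_j\xi=0$.
- (iii) $|\xi^Tv_j\xi|\le6/\sqrt n$ and $|\xi^Tv_j\xi'|\le\omega^2$.
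- (iv) $|w^Tv_jw'|\le\|w\|\|w'\|/\Omega$ for $w\in Z_j:=\mathrm{span}\{z,b_l,b_l':l<j\}$ and $w'\in Z_j+F_j$.

Prop. 3 gives (i), the choice of $E$ gives (ii), and the normalization gives (iv).

For (iii), note that the compression of $v_j$ to $F_j$ has norm at most 1. For $\xi$ uniform on the unit sphere of $E$, the variable $\xi^Tv_j\xi$ has mean of size at most $\sqrt{3/n}$ and variance at most $2/(\dim E)^2\le18/n^2$. By Chebyshev's inequality, the at most $8k$ conditions of this type in one round fail with total probability below $1/5$.

We also require $\|e_{F_j}v_j\xi\|\le\omega$ when $\xi$ is selected, and $|\xi'^Tv_j\xi|\le\omega\|e_{F_j}v_j\xi\|$ for each $\xi'$ selected after $\xi$. By (F1), these $O(n^2)$ conditions fail in a given round with probability $o(1)$. [If $\xi$ and $\xi'$ belong to the same frame, condition on $\xi$.] So a suitable frame exists in every round.

The adversary reveals two more directions. With $\alpha:=\tau^2f_{i+1}/4$, let
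$$u_i':=-\tau e_{F_{i+1}}-P_i^a+\alpha P_i^b+\gamma D_i^b,\qquad v_i':=-\tau e_{F_{i+1}}-P_i^b+\alpha P_i^a+\gamma'D_i^a .$$
Then $\langle u_i',v_i'\rangle=0$. By (i), we can choose $\gamma,\gamma'=O(1)$ so that $\langle u_i',v_i\rangle=\langle u_i,v_i'\rangle=0$.

Add $\phi_iu_i,\phi_iu_i'$ to $U_i$ and $\psi_iv_i,\psi_iv_i'$ to $V_i$. By (4) the result is a position, and it answers the query. The points $x_{i+1}:=x_i+t_i\phi_iu_i'$ and $y_{i+1}:=y_i+t_i\psi_iv_i'$ satisfy (7).

Consider the matrix of inner products of $(\phi_ju_j,\phi_ju_j')$ with $(P_l^a,D_l^a)$, for $j,l\le i$. It is block triangular. Its $2\times2$ diagonal blocks have inverses of norm $O(1)$ by (i), and its other entries are $O(1/\sqrt n)$ by (iii). Hence it is invertible, which restores the invariant. Back substitution bounds its inverse by $n^{O(1)}(1+O(1/\sqrt n))^k$. The correction $\psi_{i+1}v-v\in\mathcal A_{i+1}$ solves a system with this matrix and right-hand sides $-\langle u_j,v\rangle$, $-\langle u_j',v\rangle$, and $\|u_j\|\le\Omega^2$. Therefore all of $\phi_i,\psi_i,x_i,y_i$ have moderate norms.

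*Step 3: a certificate, and the proof of (a).* Let $(X,Y)$ be the final position, and write $t:=t_{k+1}$, $f:=f_{k+1}$. We seek $\hat x\in\mathcal S(Z_{k+1}+\Re b_*)$ with $X-\hat x\perp V$. By (7), this is equivalent to
$$\langle v_i',\hat x\rangle=t_i\langle v_i',e_{F_i}\rangle,\qquad\langle v_i,\hat x\rangle=t_i\langle v_i,e_{F_i}\rangle,\qquad i=1,\dots,k. \tag{8}$$
Put $\mu_i:=\langle P_i^b,\hat x\rangle$ for $i\le k$, $\mu_{k+1}:=b_*^T\hat xb_*$, and $\bar\mu_i:=\sum_{j\ge i}\mu_j$. The first equation in (8) reads
$$\mu_i=t_i\left(\tau f_{i+1}+2-\tau^2f_{i+1}/2\right)-\tau\bar\mu_{i+1},$$
or, equivalently, $t_if_i/2-\bar\mu_i=(1-\tau)(t_{i+1}f_{i+1}/2-\bar\mu_{i+1})$. Fix any $\mu_{k+1}\in[0,tf/2]$, and define $\mu_k,\dots,\mu_1$ by this recursion. Then
$$0\le\bar\mu_i\le t_if_i/2,\qquad K\sqrt n\,t_i/6\le\mu_i\le2K\sqrt n\,t_i,\qquad i\le k. \tag{9}$$

For $\eta\in[-\frac12,\frac12]^k$, let
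$$q_i:=\sqrt{\mu_i/2}\left(\sqrt{1+\eta_i}\,b_i+\sqrt{1-\eta_i}\,b_i'\right),\qquad q_{k+1}:=\sqrt{\mu_{k+1}}\,b_* .$$
Then $\hat x:=\sum_jq_jq_j^T$ satisfies the first equations in (8). The second equations become $\Phi(\eta)=0$, where
$$\Phi_i(\eta):=\frac1{\mu_i}\Big(\sum_jq_j^Tv_iq_j-t_i\langle v_i,e_{F_i}\rangle\Big).$$
We use the maximum norm on $\Re^k$ and estimate the terms of $\Phi_i$.

- By (i), the term $j=i$ contributes $\sigma_i\eta_i+O(\omega)$.
- By (iii) and (9), the terms $j>i$ contribute $O(\bar\mu_{i+1}/(\mu_i\sqrt n))=O(1/K)$.
- By (iv), the terms $j<i$ contribute $O(1/n)$.
- The constant term has size at most $t_i\sqrt n/\mu_i\le6/K$.

The same estimates hold for the first two derivatives, and their constants do not depend on $K$. Thus $\Phi$ is within $O(1/K)$ of $\eta\mapsto(\sigma_i\eta_i)_i$ in the $C^2$ norm. We fix $K$ so large that $\|D\Phi^{-1}\|\le5$ and (F2) gives a zero $\eta^0$ with $\|\eta^0\|_\infty\le1/4$.

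Now take $\mu_{k+1}=0$, and construct $\hat y$ symmetrically. Then $\hat x,\hat y\in\mathcal S_+$ and $\langle\hat x,\hat y\rangle=0$. The function $\langle x-\hat x,y-\hat y\rangle$ is constant on $X\times Y$, and its value at $(x_{k+1},y_{k+1})$ is $t^2f$. Hence $\langle x,y\rangle=t^2f+\langle\hat x,y\rangle+\langle x,\hat y\rangle$, which proves (a).

*Step 4: compression to rank one.* Take instead $\mu_{k+1}=tf/2$, with the corresponding $\eta^0$. For signs $s_j=\pm1$, put
$$\bar b:=\sum_js_jq_j,\qquad p:=z+\bar b,\qquad\hat x:=pp^T .$$
Then $\|\bar b\|^2=\bar\mu_1\le n$. Each $v_i'$ is diagonal in any orthonormal basis of $W$ containing the selected vectors, and $v_i'z=0$. So the first equations in (8) still hold for all $\eta$. The second equations become $(\Phi+\Delta)(\eta)=0$, where $\Delta$ collects the cross terms. By (ii) and (iv),
$$\Delta_i(\eta)=\frac1{\mu_i}\sum_{j,l>i,\ j\ne l}s_js_l\,q_j^Tv_iq_l+O(1/n),$$
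with the error bounded in the $C^2$ norm.

By (9), both $\sum_{j>i}\mu_j/\mu_i$ and $\sum_{j>i}\sqrt{\mu_j/\mu_i}$ are $O(\sqrt n)$. Hence (iii) gives, for all signs and all $\eta$,
$$\|D^2\Delta(\eta)\|=O(\omega^2n)=O(n^{0.1}).$$

Choose the signs at random. For $i<j$ and $\xi\in\{b_j,b_j'\}$ (or $\xi=b_*$ if $j=k+1$), consider the sum $\sum_{l>i,\,l\ne j}s_l\,\xi^Tv_iq_l$ at $\eta^0$. The squares of its coefficients add up to $O(\omega^4\mu_i\sqrt n)$. By Hoeffding's inequality, some choice of signs makes all these $O(n^2)$ sums $O(\omega^2\sqrt{\mu_i}\,n^{1/4}\sqrt{\ln n})$. The coordinates of $q_j$ and of $\partial q_j/\partial\eta_j$ are $O(\sqrt{\mu_j})$. Summing over $j$, we obtain
$$\|\Delta(\eta^0)\|+\|D\Delta(\eta^0)\|=O(\omega^2n^{3/4}\sqrt{\ln n})=O(n^{-0.15}\sqrt{\ln n}).$$

Since $n^{0.1}\cdot n^{-0.15}\sqrt{\ln n}\to0$, (F2) gives a zero $\eta^*$ of $\Phi+\Delta$ at which $\|D(\Phi+\Delta)^{-1}\|\le12$. Fix $\eta=\eta^*$, and construct $\bar a$ and $p'$ symmetrically. The left side of (5) is constant on $X\times Y$. At $(x_{k+1},y_{k+1})$ it equals $t^2f-2t\mu_{k+1}=0$.

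*Step 5: proof of (6).* Write $y\in hY$ as
$$y=hy_{k+1}+\sum_i(\beta_i\psi_iv_i+\beta_i'\psi_iv_i').$$
Let $Z\subset W\cap\bar a^\perp$ be the span of $b_*$ and all $b_j,b_j'$, and let $\delta:=\|e_Zyp\|$. Components of $y$ in $\mathcal A_{k+1}$ annihilate $p$. Neither $\langle v_i',pp^T\rangle$ nor $\langle y_{k+1},pp^T\rangle$ depends on $\eta$. Therefore
$$2\Big(\frac{\partial p}{\partial\eta_j}\Big)^Typ=\sum_i\beta_i\mu_i\frac{\partial(\Phi_i+\Delta_i)}{\partial\eta_j}.$$
Since $\partial p/\partial\eta_j\in Z$, the bound on the inverse Jacobian shows that each $|\beta_i|$ is at most a moderate multiple of $\delta$.

The same is then true of $\|e_Zy'p\|$, where $y':=hte_{F_{k+1}}+\sum_i\beta_i'v_i'$. The matrix $y'$ multiplies $q_j$ by $-\beta_j'-\tau\sum_{i<j}\beta_i'$ for $j\le k$, and it multiplies $q_{k+1}$ by $ht-\tau\sum_i\beta_i'$. The $q_j$ are orthogonal, and $1/\|q_j\|$ and $(1+\tau)^k$ are moderate. Solving successively for $\beta_1',\dots,\beta_k',h$ bounds each by a moderate multiple of $\delta$. With the norm bounds of Step 2, this gives (6). ∎

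## 4 The Restart

Fix an orthogonal decomposition $\Re^n=R_1\oplus\dots\oplus R_5$, and write $e_i:=e_{R_i}$. The working space is $W:=R_3$. The spaces $R_1$ and $R_5$ carry the certificates of earlier stages, while $R_2$ and $R_4$ supply the vectors $z$ and $z'$.

Let $\pi$ be the orthogonal projector on $\mathcal S$ that keeps the blocks $(1,1),(1,2),(1,3)$ and their transposes. Let $\pi'$ keep the blocks $(5,5),(5,4),(5,3)$ and their transposes. We call a position in $\mathcal S$ *$(\kappa,\delta)$-anchored* if the following hold.

**(A1)** There are $\hat x,\hat y\in\mathcal S$ with $\|\hat x-e_1\|\le\delta$, $\|\hat y-e_5\|\le\delta$ and $\langle\hat x,\hat y\rangle=0$ such that $\langle x-\hat x,y-\hat y\rangle=0$ on $X\times Y$.

**(A2)** For all $h\in\Re$, $x\in hX$ and $y\in hY$,
$$\|y-\pi y\|+|h|\le\kappa\|\pi y\|,\qquad\|x-\pi'x\|+|h|\le\kappa\|\pi'x\|.$$

[Condition (A2) is a quantitative relative of the nondegeneracy conditions in [1].]

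A *scaling with factor $\chi>0$* is a mapping $(x,y)\mapsto(g^{-1}xg^{-T},\chi g^Tyg)$ with $g$ invertible. It preserves positions, queries and $\mathcal S_+$, and it multiplies $\langle x,y\rangle$ by $\chi$. So the adversary may continue the game in scaled coordinates.

The next proposition restores both anchoring parameters. This keeps the losses of successive stages from compounding.

**Proposition 5** *There is a constant $c_3>0$ with the following property. If $\kappa\ge1$, $\kappa^2\delta\le c_3$ and $0<\theta\le1$, then every $(\kappa,\delta)$-anchored position is made $(\theta,0)$-anchored by a scaling with factor $(8\kappa/\theta)^{12}$.*

**Proof.** For $\xi\in\pi\mathcal S$ and $\zeta\in\pi'\mathcal S$, put
$$g:=e+(\xi e_1-\tfrac12e_1\xi e_1)-(e_5\zeta-\tfrac12e_5\zeta e_5).$$
To first order, $ge_1g^T=e_1+\xi$ and $g^{-T}e_5g^{-1}=e_5+\zeta$. Let $\Pi_X$ and $\Pi_Y$ be the orthogonal projectors onto the linear spans of $X$ and $Y$, and let
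$$\Phi(\xi,\zeta):=\left(\Pi_Y(ge_1g^T-\hat x),\ \Pi_X(g^{-T}e_5g^{-1}-\hat y)\right).$$
Then $\|\Phi(0)\|\le2\delta$, and $\|D^2\Phi\|=O(1)$ on a ball of constant radius. The adjoint of $D\Phi(0)$ is $(y,x)\mapsto(\pi y,\pi'x)$. By (A2) it is bounded below by $1/(2\kappa)$, so $D\Phi(0)$ has a right inverse of norm at most $2\kappa$. For small $c_3$, (F2) gives a zero of $\Phi$ with $\|g-e\|=O(\kappa\delta)$.

The two identities in (A1) now hold for the pair $(ge_1g^T,g^{-T}e_5g^{-1})$. Scaling by $g$ with factor 1 takes this pair to $(e_1,e_5)$. It changes each matrix by a relative amount $O(\kappa\delta)\le1/(4\kappa)$, so the new position is $(8\kappa,0)$-anchored.

Finally, let $\lambda:=8\kappa/\theta$ and $(d_1,\dots,d_5):=(0,2,3,4,6)$. Multiply block $(i,j)$ of $x$ by $\lambda^{d_i+d_j}$ and block $(i,j)$ of $y$ by $\lambda^{12-d_i-d_j}$. This is a scaling with factor $\lambda^{12}$, and it fixes $(e_1,e_5)$. The blocks of $\pi y$ and $\pi'x$ are multiplied by at least $\lambda^9$, and all other blocks by at most $\lambda^8$. So (A2) holds with $\theta$. ∎

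We can now run Prop. 4 from any well-anchored position, at the price of one dimension of each of $R_2$ and $R_4$.

**Proposition 6** *There is $\theta\in(0,\frac12]$, depending only on $n$ and with $1/\theta$ moderate, such that the following holds. Let $\dim W\ge n/2$, and let $z\in R_2$ and $z'\in R_4$ be unit vectors. From any $(\theta,0)$-anchored position, an adversary can answer $k_0$ queries while increasing $\dim U$ and $\dim V$ by at most $2k_0+1$. After a scaling with moderate factor, the resulting position is $(\theta,0)$-anchored for the decomposition in which $z$ is moved to $R_1$ and $z'$ to $R_5$.*

**Proof.** We assume $\theta\le1/n$ and fix $\theta$ at the end. Until then, no implied constant depends on it.

*Step 1: a new starting point.* Let $f:=\dim W$. By (A2), the linear functional that sends $y\in hY$ to $hf/2-\langle e_W,y\rangle$ is well defined on the span of $Y$ and has size at most $n\theta\|\pi y\|$. Hence there is $\xi\in\pi\mathcal S$ with $\|\xi\|\le n\theta$ and $\langle e_W+\xi,y\rangle=f/2$ for all $y\in Y$. Choose $\zeta\in\pi'\mathcal S$ symmetrically, and put
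$$x^0:=e_1+e_W+\xi,\qquad y^0:=e_5+e_W+\zeta .$$
Then $\langle x^0,y^0\rangle=f$. By (A1),
$$\langle x,y\rangle=\langle e_1,y\rangle+\langle x,e_5\rangle\qquad\forall x\in X,\ y\in Y. \tag{10}$$
Therefore $\langle x-x^0,y-y^0\rangle=0$ on $X\times Y$. The spaces $U^0:=\mathrm{span}(X-x^0)$ and $V^0:=\mathrm{span}(Y-y^0)$ are thus orthogonal. The adversary enlarges the position to $(x^0+U^0,y^0+V^0)$, which adds at most one dimension on each side.

Every $v\in V^0$ has the form $y-hy^0$ with $y\in hY$. Since $\pi y^0=0$ and $\|y^0\|\le n$, (A2) gives
$$\|v-\pi v\|\le n\theta\|\pi v\|\qquad\forall v\in V^0. \tag{11}$$
The same holds for $U^0$ and $\pi'$. Apply Prop. 2 with $\mathcal A:=\pi'U^0$ and $\mathcal B:=\pi V^0$. The resulting space $\mathcal C$ contains $\mathcal S(R_2+R_3+R_4)$. For $u\in\mathcal C$ and $v\in V^0$, we have $\langle\phi u-u,\pi v\rangle=-\langle u,v-\pi v\rangle$. Hence
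$$\|\phi u-u\|\le n\theta\|u\|,\qquad\|\psi u-u\|\le n\theta\|u\|\qquad\forall u\in\mathcal C. \tag{12}$$

*Step 2: answering the queries.* Reduce the queries to $\mathcal C$ and answer them by Prop. 4. This gives a position $(\tilde X,\tilde Y)$ in $\mathcal C$ and vectors $\bar a,\bar b,p,p'$. By Prop. 2,
$$X^+:=x^0+\phi(\tilde X-e_W)+U^0,\qquad Y^+:=y^0+\psi(\tilde Y-e_W)+V^0$$
is a position that answers the original queries. [The intermediate positions are lifted by the same formulas.] Let
$$\hat x:=x^0+\phi(pp^T-e_W),\qquad\hat y:=y^0+\psi(p'p'^T-e_W).$$
By (4) and (5), $\langle x-\hat x,y-\hat y\rangle=0$ on $X^+\times Y^+$. Also $\hat x-e_1-pp^T\in\pi\mathcal S$ and $\hat y-e_5-p'p'^T\in\pi'\mathcal S$. Since $p\perp p'$, it follows that $\langle\hat x,\hat y\rangle=0$. By (12), both differences have norm at most $n^{O(1)}\theta$.

*Step 3: anchoring.* Scale with factor 1 by
$$g:=e+\bar bz^T-z'\bar a^T,\qquad g^{-1}=e-\bar bz^T+z'\bar a^T .$$
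We have $gz=p$ and $g^{-T}z'=p'$, and both $g$ and $g^T$ fix $R_1$ and $R_5$ pointwise. So (A1) holds for the new decomposition with $\delta=n^{O(1)}\theta$.

Let $\pi^+$ be the projector $\pi$ for the new decomposition. Every $y\in hY^+$ has the form $hy^0+\psi(\tilde y-he_W)+v$, with $\tilde y\in h\tilde Y$ and $v\in V^0$. Put
$$\bar y:=he_5+\tilde y+\pi v,\qquad\Gamma:=|h|+\|\tilde y\|+\|\pi v\| .$$
By (11) and (12), $\|y-\bar y\|\le n^{O(1)}\theta\,\Gamma$.

For $w\in W\cap\bar a^\perp$ we have $gw=w$, so $w^T(g^T\bar yg)z=w^T\tilde yp$. These entries are kept by $\pi^+$. Thus (6) gives
$$|h|+\|\tilde y\|\le\kappa_0\|\pi^+(g^T\bar yg)\| .$$
Since $(\pi v)z'=0$, the matrix $g^T(\pi v)g$ lies in $\pi\mathcal S\subset\pi^+\mathcal S$. Hence
$$\|\pi v\|\le n^{O(1)}\left(\|\pi^+(g^T\bar yg)\|+|h|+\|\tilde y\|\right).$$
Together these give $\Gamma\le\kappa_1\|\pi^+(g^T\bar yg)\|$ with $\kappa_1$ moderate.

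If $n^{O(1)}\kappa_1\theta\le1/2$, it follows that $\Gamma\le2\kappa_1\|\pi^+(g^Tyg)\|$. Since $\|g^Tyg\|\le n^{O(1)}\Gamma$, this and the symmetric argument prove (A2) with a moderate $\kappa\geq 1$ that does not depend on $\theta$. We now fix $\theta$, with $1/\theta$ moderate, so that the preceding condition and $\kappa^2\delta\le c_3$ both hold. Prop. 5 completes the proof. ∎

**Proof of Proposition 1.** If $k\le k_0$, apply Prop. 4(a) with $W=\Re^n$ and $z=z'=0$. The gap is at least $(1-\tau)^{2k}(n-4k)\ge n\exp(-O(k/\sqrt n))$.

Suppose $k>k_0$. Choose a decomposition with $\dim R_1=\dim R_5=1$, $\dim R_3=\lceil n/2\rceil$ and $\dim R_2,\dim R_4\ge n/5$. Note that $\langle e-\frac n2e_1,e-\frac n2e_5\rangle=0$. Scale with factor 1 by the $g$ that equals $\sqrt{n/2}$ on $R_1$, $\sqrt{2/n}$ on $R_5$ and 1 elsewhere. This makes the initial position $(1,0)$-anchored. Prop. 5 then makes it $(\theta,0)$-anchored, with $\theta$ from Prop. 6.

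Apply Prop. 6 a total of $\ell:=\lceil k/k_0\rceil\le2k/k_0$ times, completing the last stage with arbitrary queries. For small $c$ we have $\ell\le n/5$, so $R_2$ and $R_4$ do not run out. The final dimensions are at most $\ell(2k_0+1)\le6k$. The product of all scaling factors is
$$\chi\le\exp(O((\ell+1)\sqrt n))=\exp(O(k/\sqrt n)).$$

In the final coordinates, take $x\in X\cap\mathcal S_+$ and $y\in Y\cap\mathcal S_+$. By (A2), $\|\pi y\|\ge2$ and $\|y\|\le2\|\pi y\|$. Since $y\in\mathcal S_+$,
$$\|\pi y\|^2\le2\,\mathrm{tr}[e_1y^2]\le2\|y\|\langle e_1,y\rangle\le4\|\pi y\|\langle e_1,y\rangle .$$
So (10) gives $\langle x,y\rangle\ge1/2$. In the original coordinates the gap is at least $1/(2\chi)$. Since $k>k_0$, we have $\ln(2n)=O(k/\sqrt n)$, and the proposition follows. ∎

Theorem 1 implies that, in the worst case over all SDLPs with $m=\lfloor\nu/2\rfloor$, no method in our model converges faster than linearly, at the short-step rate, during its first $cn^2$ systems, for some constant $c>0$. This is compatible with local superlinear convergence on each fixed instance, because the hard instance depends on the method and on $k$.

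The lower bound has three restrictions. It does not cover randomized methods, since the adversary adapts to the queries. It does not cover methods that read the constraint data other than through (1) or (3). Finally, it is proved for one full matrix block, and we have not determined the complexity for general block-diagonal structures.
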